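# CONNECTIVITY VERSUS ENTROPY: THE EXACT THRESHOLD FOR THE WHOLE NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many synapses per neuron does a locally learning network need in order to capture its environment? Abu-Mostafa showed that one neuron, seeing $K$ of $N$ bits, distinguishes random environments of $h$ patterns if $K$ exceeds $\log_2 h$ by a constant fraction of $N$, and fails if $K$ falls short by such a fraction. We find the threshold for the whole network, to within $o(1)$ bits. Let $K\sim\alpha N$ and $h\sim\lambda 2^K$, and let $H_\lambda$ be the entropy of the Poisson distribution of mean $\lambda$. If $H_\lambda>(1-\alpha)\lambda$, the local statistics of a suitable network determine almost every environment exactly. If $H_\lambda<(1-\alpha)\lambda$, no network does so, and the best one retains the fraction $H_\lambda/((1-\alpha)\lambda)$ of the information in the environment.

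## INTRODUCTION

In the model of local learning introduced by Abu-Mostafa [1], an environment is a random set of $h$ binary patterns of length $N$. Each neuron observes $K$ of the bits, and what it can learn is the frequency of each $K$-bit string. The theorem of [1] says that these frequencies are nearly the same for most environments when the connectivity $K$ is well below the entropy $\log_2h$, and nearly disjoint when it is well above.

That theorem concerns one neuron, and it leaves the ability of the network open in both directions. A neuron that tells two given environments apart is still far from knowing either of them. On the other hand, $N$ neurons with a little information each may have a great deal together. We show that the network can determine *every pattern* of the environment with a connectivity slightly below the entropy. We find exactly how far below, and how much the best network can learn beyond that point.

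The closest other work we know deals with reconstruction from different data. Vershynin [2], Chen [3] and Anthony [4] ask when a dense random subset of the cube is determined by all its marginals of a given order. That is an exponential number of marginals, while a network has only $N$. Petra and Schnörr [5] study random sparse sets in two- and three-dimensional grids. Sharp thresholds are known for pooled counts [6,7], and sparse systems of counters can attain the entropy bound [8]. In [6–8] the designer assigns items to pools freely. Here the pools are subcubes, and all $N2^K$ of them are dictated by one undirected graph on $N$ vertices. The main work of this paper is to show that this rigidity costs nothing asymptotically.

Several of our tools are borrowed. Rejecting a pattern because one of its fragments was never observed is the principle of $n$-tuple recognizers [9] and Bloom filters [10]. Lemma 2 is a typical-set argument of the kind used in [8], and the impossibility proof is the usual count of typical outcomes, as in [7]. Lemma 3 uses Kahle's bound on functions with vanishing marginals [11].

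## FORMAL RESULT

We keep the model of [1] and take logarithms to base 2. The neurons $1,\dots,N$ are the vertices of an undirected graph, and $K_n$ consists of neuron $n$ and its neighbors. The network has *connectivity* $K$ if $|K_n|\le K$ for every $n$. After the network is fixed, the environment $e$ is drawn uniformly from

$$\mathcal E=\{e\subseteq\{0,1\}^N : |e|=h\}.$$

For a set $S$ of coordinates, let $e_S$ be the multiset of restrictions $x_S$, $x\in e$. The frequency function $\nu$ that [1] assigns to neuron $n$ is $e_{K_n}$ divided by $h$. Thus all that the network learns is

$$V(e)=(e_{K_1},\dots,e_{K_N}).$$

As $N\to\infty$, we assume

$$K/N\to\alpha\in(0,1),\qquad (\log h)/N\to\beta\in(0,1),\qquad h2^{-K}\to\lambda\in[0,\infty].$$

The cases $\alpha>\beta$ and $\alpha<\beta$ treated in [1] fall under $\lambda=0$ and $\lambda=\infty$. For the frequency functions $\nu_1,\nu_2$ of two independent environments on the same $K$ coordinates, the expected total variation distance $E\,d(\nu_1,\nu_2)$ tends to 1 in the first case and to 0 in the second. For $0<\lambda<\infty$ we shall see that

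$$E\,d(\nu_1,\nu_2)\to \frac{E|X-X'|}{2\lambda},\tag{1}$$

where $X,X'$ are independent Poisson variables of mean $\lambda$. On this scale a single neuron has no threshold. The network, however, does.

Let $p_\lambda(j)=\exp(-\lambda)\lambda^j/j!$, and put

$$H_\lambda=-\sum_{j\ge0}p_\lambda(j)\log p_\lambda(j),\qquad c(\lambda)=\frac{H_\lambda}{\lambda}.$$

The function $c$ decreases continuously and strictly from $c(0)=\infty$ to $c(\infty)=0$. Define $\lambda_*$ and $\theta$ by

$$c(\lambda_*)=1-\alpha,\qquad \theta=\min\Big\{1,\frac{c(\lambda)}{1-\alpha}\Big\}.$$

**Theorem.**

**1.** If $\lambda<\lambda_*$, there are networks of connectivity $K$ for which, with probability tending to 1, no environment $e'\ne e$ has $V(e')=V(e)$.

**2.** If $\lambda>\lambda_*$, then $\theta<1$. For all networks of connectivity $K$, all estimates $\hat e\in\mathcal E$ computed from $V(e)$, and every fixed $\varepsilon>0$,
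$$\Pr\big(|\hat e\cap e|\ge(\theta+\varepsilon)h\big)\to0.$$

**3.** For every $\lambda$, the mutual information, maximized over networks of connectivity $K$, satisfies
$$\lim_{N\to\infty}\ \max\ \frac{I(e;V(e))}{\log|\mathcal E|}=\theta.$$

The critical connectivity is therefore $\log h-\log\lambda_*$. Numerically, $\lambda_*$ is about 2.7 for small $\alpha$, 6.8 for $\alpha=1/2$, and 48 for $\alpha=0.9$. With $K=N/2$, an environment of $2^{K+2}$ patterns can be learned completely and one of $2^{K+3}$ patterns cannot. For $h=2^{K+10}$, the best network retains about 1.4 percent of the information.

The constant has a simple explanation. A neuron holds $2^K$ counts, each nearly Poisson, so the network holds at most about $N2^KH_\lambda$ bits. Specifying the environment takes about $(1-\alpha)Nh$ bits. The two amounts agree at $\lambda_*$. To reach this point, almost every neuron must contribute almost entirely new information, although the neighborhoods overlap heavily.

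We arrange this by placing groups of neurons around a ring. The neurons of a group share most of their inputs. A few of them learn a short identifier for each pattern, and the others use pieces of the identifier as independent random addresses under which further bits are counted. The randomness that the graph cannot supply is thus taken from the environment. The fragments learned by the groups fit together to give all but an exponentially small fraction of the patterns. A bounded number of check neurons removes the remaining errors.

Like the theorem of [1], ours concerns the information held by the neurons. It does not assert that the patterns can be read out quickly or locally. Exact recovery at $\lambda=\lambda_*$ is left undecided.

## APPENDIX

We first collect some basic properties, then prove three lemmas and construct the network, and finally deduce the theorem. Throughout, $N$ is large, and "w.h.p." means with probability tending to 1.

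**Basic properties.** In natural units, $H_\lambda=\lambda-\lambda\ln\lambda+E\ln X!$. Its second derivative is

$$-\frac1\lambda+E\ln\frac{X+2}{X+1}<-\frac1\lambda+E\frac1{X+1}<0 .$$

Since $H_0=0$, the function $c$ is strictly decreasing. Its limits follow from $\lambda\log(1/\lambda)\le H_\lambda\le\log(3+3\lambda)$, where the upper bound comes from comparison with the geometric distribution.

An *$S$-cell* is the set of all $x$ with a prescribed value of $x_S$. Let $|S|=K$ and $0<\lambda<\infty$, and let $n,n'$ count the points of $e$ in two different $S$-cells. In falling-factorial notation,

$$E\,(n)_i(n')_j=\frac{(h)_{i+j}\,(2^{N-K})_i\,(2^{N-K})_j}{(2^N)_{i+j}}\to\lambda^{i+j}.\tag{2}$$

So $(n,n')$ converges, with all its moments, to a pair of independent Poisson variables. Equation (1) follows from the identity $E\,d=2^KE|n_1-n_2|/(2h)$ of [1], in which $n_1,n_2$ are independent copies of $n$.

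A *Poisson multiset of mean size $\mu$* consists of a Poisson$(\mu)$ number of independent uniform points of a cube. Its multiplicities at different points are independent. We identify multisets with their multiplicity functions.

We use two published inequalities.

* *McDiarmid* [12]. If a function of $n$ independent variables changes by at most $\eta$ when one variable changes, it falls $t$ or more below its mean with probability at most $\exp(-2t^2/(n\eta^2))$.
* *Loomis–Whitney* [13]. Let $\Omega$ be a subset of a product of $M$ finite sets. If each of its $M$ projections omitting one factor has density at most $\eta$, then $\Omega$ has density at most $\eta^{M/(M-1)}$.

**Three lemmas.** The first lemma supplies the identifiers. It is important that its constant $C_0$ does not depend on $|Z|$.

**Lemma 1.** For $\lambda>0$ and an integer $r\ge40$ there is $C_0=C_0(\lambda,r)$ such that the following holds as $w\to\infty$. Let $U$ be the disjoint union of $A$ and $Z$, where $|A|=rw$ and $|Z|$ is bounded. Let $Z_1,Z_2,\dots$ be a list of $O(w)$ subsets of $Z$. Suppose that every set of at most 40 elements of $Z$ is contained in at least $C_0w$ members of the list.

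Then there are sets $R_i\subseteq U$, with $|R_i|=w$ and $R_i\cap Z=Z_i$, such that a Poisson multiset $F$ of mean size $\lambda2^w$ on $\{0,1\}^U$ has the following property with probability $1-O(2^{-w})$: every $y$ with $y_{R_i}\in F_{R_i}$ for all $i$ belongs to $F$.

**Proof.** Complete each $Z_i$ to $R_i$ by an independent uniform subset of $A$ of the required size. It suffices to bound the failure probability averaged over this choice. By Chebyshev's inequality we may condition on $|F|=n\le2\lambda2^w$.

Put $a=rw$ and fix $y$. Call a point *near* if it differs from $y$ in at most $a/3$ coordinates of $A$, and *far* otherwise. A uniform point is near with probability at most $\exp(-a/18)\le2^{-a/13}$. Since $n2^{-a/13}\le2^{-a/20}$, the probability that $F$ has more than 40 near points is at most $2^{-2a}$.

Let $I\subseteq U$ with $|I|\le40$, and let $Z_i\supseteq I\cap Z$. Let $\varphi_{i,I}(F)$ be the probability, over $R_i$ conditioned to contain $I$, that no far point of $F$ agrees with $y$ on $R_i$. Its mean is at least $(1-2^{-w})^n\ge\exp(-3\lambda)$. A given far point agrees with $y$ on such an $R_i$ with probability at most $(2/3)^{w-O(1)}$. This also bounds the change in $\varphi_{i,I}$ when one point is changed. By McDiarmid's inequality,

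$$\Pr\big(\varphi_{i,I}<\tfrac12\exp(-3\lambda)\big)\le\exp\big(-\Omega((9/8)^w)\big).$$

Hence, outside an event of probability $O(2^{-2a})$, there are at most 40 near points and all the $\varphi_{i,I}$ are at least $\frac12\exp(-3\lambda)$.

Fix such an $F$ with $y\notin F$. Form $I$ by taking, for each near point, one coordinate where it differs from $y$. For at least $C_0w$ indices $i$ we have $Z_i\supseteq I\cap Z$, and then $\Pr(R_i\supseteq I)\ge(2r)^{-40}$. Each of these indices independently gives $y_{R_i}\notin F_{R_i}$ with probability at least

$$c_1=\tfrac12\exp(-3\lambda)(2r)^{-40}.$$

With $C_0=2r/c_1$, the probability that none does is at most $2^{-2a}$. Sum over the $O(2^a)$ choices of $y$. ∎

The second lemma is the source of the constant in the theorem.

**Lemma 2.** Fix $\Lambda>0$ and $0<\kappa<\min\{1,c(\Lambda)\}$. For every sufficiently large fixed $r$, with $g=\lfloor\kappa r\rfloor$, the following holds as $q\to\infty$. Take at most $\Lambda2^gq$ items and a fixed set $D$ of at most $\Lambda q$ of them. Give each item $r$ addresses, all independent and uniform in $\{1,\dots,q\}$. The $i$-th *histogram* of a multiset of items counts its members according to their $i$-th address. With probability $1-O(1/q)$, no other multiset of items has the same $r$ histograms as $D$.

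**Proof.** Such a multiset arises by removing a set $P\subseteq D$ of some size $\ell\ge1$ and adding a multiset $Q$ of size $\ell$, supported outside $P$, with the same histograms as $P$. There are at most $(\Lambda q)^\ell/\ell!$ choices of $P$ and at most $(2\Lambda2^gq)^\ell/\ell!$ choices of $Q$. For each pair, the addresses in $P$ are independent of those in $Q$.

Suppose $\ell\le q/4$. A histogram of $P$ takes any given value with probability at most $\ell!/q^\ell$. As $g\le r$, the expected number of matching pairs is at most

$$(2\Lambda^22^g)^\ell(\ell!/q^\ell)^{r-2}\le\big(2\Lambda^2\,2^r4^{3-r}\,\ell/q\big)^\ell\le(\ell/q)^\ell$$

for large $r$. These bounds sum to at most $2/q$.

Now suppose $q/4<\ell\le\Lambda q$, and put $\mu=\ell/q$. Choose $\kappa<\kappa_1<\kappa_2<c(\Lambda)$. As $\rho\downarrow0$, the Rényi entropy $-\rho^{-1}\log\sum_jp_\mu(j)^{1+\rho}$ increases to $H_\mu\ge c(\Lambda)\mu$. By Dini's theorem the convergence is uniform on $[1/4,\Lambda]$. Fix $\rho\in(0,1]$, independently of $r$, so that this entropy is at least $\kappa_2\mu$ on the whole interval.

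One histogram of $P$ has the law

$$\pi(y)=\frac{1}{p_\ell(\ell)}\prod_{j=1}^qp_\mu(y_j)\qquad\Big(\sum_j y_j=\ell\Big),$$

and $p_\ell(\ell)\ge1/(3\sqrt\ell)$. Hence $\sum_y\pi(y)^{1+\rho}\le9\ell\,2^{-\rho\kappa_2\ell}$.

Call $P$ *typical* if its histograms $y^1,\dots,y^r$ satisfy $\prod_i\pi(y^i)\le2^{-\kappa_1r\ell}$. By Markov's inequality for the $\rho$-th power of this product, $P$ is atypical with probability at most $(9\ell)^r2^{-\rho(\kappa_2-\kappa_1)r\ell}$. Given the addresses in $Q$, the probability that $P$ is typical and matches $Q$ is at most $2^{-\kappa_1r\ell}$.

There are at most $2^{4\Lambda\ell}$ sets $P$ and $(24\Lambda2^g)^\ell$ multisets $Q$. The failure probability for this $\ell$ is therefore at most

$$2^{4\Lambda\ell}\Big[(9\ell)^r2^{-\rho(\kappa_2-\kappa_1)r\ell}+(24\Lambda)^\ell2^{-(\kappa_1-\kappa)r\ell}\Big].$$

For large $r$ and then large $q$, this is at most $2^{-\ell}$. Sum over $\ell>q/4$. ∎

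The third lemma turns approximate recovery into exact recovery.

**Lemma 3.** Fix $\lambda>0$, $0<\varepsilon<\alpha$ and an integer $M\ge2$. Put $b=\lfloor\varepsilon N/(4M)\rfloor$. There is a family $\mathcal R$ of boundedly many coordinate sets, each of size at most $b/2$, with the following property. Let $C_1,\dots,C_M$ be sets of size $K-b$ with $\bigcap_jC_j=\emptyset$, and let $f$ be a Poisson multiset of mean size $\lambda2^K$ on $\{0,1\}^N$. W.h.p., every multiset $f'\neq f$ that has the same projections as $f$ on all the sets $C_j\cup R$, $R\in\mathcal R$, satisfies

$$|(f-f')^+|>2^{K-\varepsilon N}.$$

**Proof.** Fix an integer $t$ with $2^t\ge4M^2/\varepsilon$. Split the coordinates into a sufficiently large constant number of nearly equal parts, and let $\mathcal R$ consist of all unions of $t$ parts. Any $t$ coordinates lie in a member of $\mathcal R$.

A nonzero integer function on a cube whose marginals of order at most $t$ all vanish has positive part of mass at least $2^t$ (see [11]). For $t=0$ this is clear. For $t>0$, split the cube along a coordinate that is not constant on the support. Both restrictions are nonzero and have vanishing marginals of order at most $t-1$, so induction applies.

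Suppose that $P=(f-f')^+$ has size $p$, where $1\le p\le2^{K-\varepsilon N}$. Applying the preceding fact inside each $C_j$-cell shows that $P$ meets at most $p2^{-t}$ such cells. Let $\Omega$ be the set of points that lie, for every $j$, in a $C_j$-cell met by $P$. Then $\Omega$ contains at least $p$ points of $f$. It also belongs to a fixed family of at most

$$2^{NMp2^{-t}}\le2^{\varepsilon Np/(4M)}$$

sets, obtained by listing $\lfloor p2^{-t}\rfloor$ cells, with repetition allowed, for each $j$.

Divide the coordinates into $M$ blocks, the $j$-th disjoint from $C_j$. By the Loomis–Whitney inequality, each set in the family has density at most $(p2^{b-K})^{M/(M-1)}$. The number of points of $f$ in it is Poisson with mean

$$\mu\le\lambda p\,2^b(p2^{b-K})^{1/(M-1)}\le\lambda p\,2^{2b-\varepsilon N/M}\le\lambda p\,2^{-\varepsilon N/(2M)}.$$

This number reaches $p$ with probability at most $\mu^p/p!\le(3\mu/p)^p$. The total failure probability is at most

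$$\sum_{p\ge1}\big(3\lambda2^{-\varepsilon N/(4M)}\big)^p=o(1).\qquad∎$$

**The network.** Let $\operatorname{amb}(f)$ be the number of multisets $f'$ with $V(f')=V(f)$.

**Proposition.** Fix $0<\lambda<\infty$ and $0<\gamma<\min\{1,c(\lambda)\}$. There are networks of connectivity $K$ for which a Poisson multiset $f$ of mean size $\lambda2^K$ satisfies, w.h.p.,

(a) $\operatorname{amb}(f)=1$, if $\gamma>1-\alpha$;

(b) $\log\operatorname{amb}(f)\le(1-\alpha-\gamma+o(1))\lambda N2^K$, if $\gamma<1-\alpha$.

**Proof.**

*Step 1: constants.* Choose $\Lambda>\lambda$ and $\gamma<\kappa_0<\kappa<\min\{1,c(\Lambda)\}$. Choose an integer $r>\max\{40,2/\alpha\}$ so large that Lemma 2 applies and $g=\lfloor\kappa r\rfloor>\kappa_0r$. Take $C_0$ from Lemma 1, and an integer $M>\max\{40,1/(1-\alpha)\}$.

For an odd integer $k$ and $0<\delta<\alpha/2$, put $\sigma=(\alpha-\delta)/k$ and $L=\lfloor1/\sigma\rfloor-2$. Fix $k$ so large that, for all such $\delta$,

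$$L>k,\qquad 3\sigma<\gamma<(1-3\sigma)\kappa_0 .$$

Then fix $\delta$ so small that

$$r\delta<\sigma/2,\qquad MC_0\delta<(1-r\kappa_0/g)\sigma,\qquad LMC_0\delta<\alpha/2,\tag{3}$$

and, in case (a), $\delta<\gamma-(1-\alpha)$. Take $b$ and $\mathcal R$ from Lemma 3 with $\varepsilon=\delta/4$. Finally set

$$s=\lfloor(K-\delta N)/k\rfloor,\qquad w=K-ks,\qquad J=\lceil C_0w\rceil,\qquad m=g\lfloor\kappa_0s/g\rfloor .$$

Thus $s\sim\sigma N$, $w=\delta N+O(1)$, $m\le s$ and $Lm\ge\gamma N$.

*Step 2: wiring.* Divide the neurons into

* groups $G_1,\dots,G_L$ of size $s$, arranged in a ring;
* a set $A$ made of $r$ blocks $A_1,\dots,A_r$ of size $w$;
* a set $Z$ of $M|\mathcal R|$ check neurons;
* the remainder $B$.

The ratio $|B|/N$ tends to $1-L\sigma-r\delta\in(\sigma,3\sigma)$, so $m\le|B|\le Lm$. Choose sets $B_1,\dots,B_L$ of size $m$ whose union is $B$, and cut each into blocks of size $g$. Put $U=A\cup Z$.

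In every group, set aside $M$ classes of $J$ *veto neurons* each. By (3), they fit in the group and number at most $K/2$ in the whole network. Partition the $N$ neurons into $M$ nearly equal parts, the $j$-th containing all veto neurons of class $j$. Choose a set $C_j$ of size $K-b$ that avoids the $j$-th part and contains the veto neurons of all other classes. This is possible because $K/2\le K-b\le N-\lceil N/M\rceil$. Clearly $\bigcap_jC_j=\emptyset$.

There are four kinds of synapses.

(i) Join two neurons of the ring if their groups are at cyclic distance at most $(k-1)/2$. All neurons of $G_u$ then see the same union $W_u$ of $k$ groups, and $|W_u|=K-w$.

(ii) Assign one neuron of $Z$ to each pair $(j,R)$ with $1\le j\le M$ and $R\in\mathcal R$. Join it to every other neuron in $C_j\cup R$. For a ring neuron $n$, let $Z_n$ be the set of check neurons joined to it.

(iii) If $n$ is a veto neuron of class $j$, then $Z_n$ contains every check neuron whose first index is not $j$. Since $M>40$, the sets $Z_n$ of the veto neurons of one group satisfy the hypothesis of Lemma 1. Take the sets $R_n$ it provides, and join $n$ to $R_n\cap A$. For $n\in G_u$ this gives $K_n=W_u\cup R_n$.

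(iv) Among the other neurons of $G_u$, form $m/g$ disjoint *teams* of $r$ neurons, so that the members of a team have a common value $Z'$ of $Z_n$. This is possible because $Z_n$ takes boundedly many values and (3) gives $MJ+rm/g\le s-\Omega(N)$. Give each team its own block $B'$ of $B_u$. Join its $i$-th member to $B'$ and to a set $A_i'\subseteq A_i$ of size $w-g-|Z'|$. This member has $K_n=W_u\cup Z'\cup B'\cup A_i'$.

We check the connectivity. Veto neurons and team members have $|K_n|=K$. The other ring neurons have $|K_n|=K-w+O(1)$. A check neuron has $|K_n|\le K-b/2+|Z|$, and a neuron of $B$ has $|K_n|=O(1)$. A neuron of $A$ is joined to at most one member of each team, so it has $|K_n|\le K/2+N/r+O(1)$. All these quantities are at most $K$.

*Step 3: what a group learns.* Put $T_u=W_u\cup U\cup B_u$. Consider a $W_u$-cell, and let $F$ be the part of $f$ inside it. It consists of a Poisson$(\lambda2^w)$ number of points, whose coordinates outside $W_u$ are independent and uniform. Call the cell *good* if the following hold.

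* The points of $F$ have distinct restrictions to $U$.
* $F_U$ has the property in Lemma 1 for the veto neurons of $G_u$.
* For every team of $G_u$ and all $z\in\{0,1\}^{Z'}$ and $v\in\{0,1\}^{B'}$, the conclusion of Lemma 2 holds. Here the items are the points of $F$ with $x_{Z'}=z$, the set $D$ consists of the items with $x_{B'}=v$, and the addresses are $x_{A_1'},\dots,x_{A_r'}$.

The first condition fails with probability at most $\lambda^22^{2w-rw}$, and the second with probability $O(2^{-w})$. In the third, $q=2^{w-g-|Z'|}=\Theta(2^w)$. The number of items and the size of $D$ are Poisson with means $\lambda2^gq$ and $\lambda q$, so they obey the bounds of Lemma 2 with probability $1-O(1/q)$. The addresses are independent of the bits that define the items and $D$. There are $O(N)$ choices of team, $z$ and $v$. Hence a cell is bad with probability $O(N2^{-w})$.

Now let $f'$ be any multiset with $V(f')=V(f)$, and let $y$ be a point of $f'$ in a good cell. For every veto neuron $n$ of $G_u$ we have $y_{R_n}\in F_{R_n}$. So exactly one point of $F$ agrees with $y$ on $U$. Call it the *parent* of $y$.

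Fix a team and a pair $(z,v)$, and consider the points of $f'$ in the cell with $y_{Z'}=z$ and $y_{B'}=v$. Their parents form a multiset of items. It has the same histograms as $D$, because the team records these histograms. It therefore equals $D$. Thus every point of $F$ is the parent of exactly one point of $f'$, and the two agree on $B'$. The blocks $B'$ cover $B_u$. Consequently, within a good cell, $f'$ has no repeated points and has the same projection on $T_u$ as $f$.

By the Cauchy–Schwarz inequality, the expected number of points of $f$ in bad cells, summed over $u$, is $O(\sqrt N\,2^{K-w/2})$. W.h.p. this number is at most $2^{K-w/3}$. It is the same for $f'$, since $f'_{W_u}=f_{W_u}$.

Call $y$ a *candidate* if $y_{T_u}\in f_{T_u}$ for all $u$. We have shown that, w.h.p.,

> $(*)$ every $f'$ with $V(f')=V(f)$ consists of a set of distinct candidates and at most $2^{K-w/3}$ further points.

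*Step 4: fitting the groups together.* Call a candidate $y$ *false* if $y\notin f$. For each $u$, choose a point of $f$ that agrees with $y$ on $T_u$, and partition the indices $u$ according to the point chosen. The sets $T_u$ cover all coordinates, so a false candidate gives at least two classes.

For a class $I$, let $T_I,W_I,B_I$ denote the unions over $u\in I$, and put $\Delta(I)=|T_I|-K$. Distinct points of the cube occur in $f$ independently, each with probability at most $\lambda2^{K-N}$. A given $y$ and a given partition therefore arise with probability at most $\prod_I\lambda2^{-\Delta(I)}$.

Suppose first that no $W_I$ is the whole ring. Start from the groups indexed by $I$ and widen them to arcs of $k$ groups in $k-1$ steps, each step extending all arcs by one group in the same direction. Every step adds at least one new group, so $|W_I|\ge(k+|I|-1)s$. Hence $\Delta(I)\ge(|I|-1)s+m\ge|I|m$, and

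$$\sum_I\Delta(I)\ge Lm\ge\gamma N .$$

Suppose instead that some $W_I$ is the whole ring. Then $\Delta(I)=N-K-|B\setminus B_I|$. Each other class $I'$ has $\Delta(I')\ge|B_{I'}|+w$, because $|U|\ge2w$. There is at least one other class, and the sets $B_{I'}$ cover $B\setminus B_I$. So the sum of $\Delta$ over all classes is at least $N-K+w$.

There are $2^N$ choices of $y$ and boundedly many partitions. The expected number of false candidates is thus

$$O\big(2^{(1-\gamma)N}+2^{K-w}\big).\tag{4}$$

*Step 5: conclusion.* In case (a), our choice of $\delta$ gives $(1-\gamma)N\le K-w$. By (4), there are w.h.p. at most $2^{K-w/3}$ false candidates. By $(*)$, every $f'$ with $V(f')=V(f)$ then satisfies

$$|(f-f')^+|=|(f'-f)^+|\le2\cdot2^{K-w/3}\le2^{K-\delta N/4}.$$

The check neurons see all the sets $C_j\cup R$, so Lemma 3 forces $f'=f$.

In case (b), w.h.p. $|f|=(1+o(1))\lambda2^K$, and by (4) there are at most $\Gamma=N2^{(1-\gamma)N}$ candidates in all. Note that $\Gamma\ge|f|$. By $(*)$,

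$$\log\operatorname{amb}(f)\le|f|\log\frac{3\Gamma}{|f|}+(N+1)2^{K-w/3}=(1-\alpha-\gamma+o(1))\lambda N2^K.\qquad∎$$

**Proof of the theorem.** We first pass from Poisson multisets to $\mathcal E$. Let $\lambda<\lambda'<\infty$, and let $f$ be Poisson of mean size $\lambda'2^K$. Its number of distinct points is binomial with mean $(1+o(1))\lambda'2^K$, so it is w.h.p. at least $h$. On that event, a uniformly chosen $h$-subset $e$ of its support is uniform on $\mathcal E$, by symmetry. If $V(e')=V(e)$, then $V(e'+f-e)=V(f)$. Hence

$$\operatorname{amb}(e)\le\operatorname{amb}(f).\tag{5}$$

**1.** Assume $\lambda<\lambda_*$. Choose $\lambda<\lambda'<\lambda_*$ and $1-\alpha<\gamma<\min\{1,c(\lambda')\}$. Part (a) of the Proposition, applied with $\lambda'$, and (5) give $\operatorname{amb}(e)=1$ w.h.p.

**2.** We claim that for $0<\lambda\le\infty$ and any networks of connectivity $K$, there is a fixed set $\mathcal V$ such that

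$$\Pr(V(e)\in\mathcal V)\to1,\qquad\log|\mathcal V|\le(c(\lambda)+o(1))hN.\tag{6}$$

The argument applies to any $N$ coordinate sets, so we may enlarge each $K_n$ to size exactly $K$.

If $\lambda=\infty$, each projection has at most $\binom{h+2^K}{2^K}=2^{o(h)}$ possible values, which proves (6).

If $\lambda<\infty$, let $\Phi_n$ be the average of $-\log p_\lambda(|e\cap Y|)$ over the $K_n$-cells $Y$. Since $-\log p_\lambda(j)=O(1+j^2)$, (2) shows that $\Phi_n\to H_\lambda$ in mean square. The law of $\Phi_n$ does not depend on $n$ or on the network. So w.h.p. $\sum_n\Phi_n\le(H_\lambda+o(1))N$. A value of $V$ satisfying this inequality has probability at least $2^{-(H_\lambda+o(1))N2^K}$ under the law of $N2^K$ independent Poisson counts. There are at most $2^{(H_\lambda+o(1))N2^K}$ such values, which proves (6).

Now assume $\lambda>\lambda_*$. For a fixed $\hat e\in\mathcal E$, a union bound over its subsets gives

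$$\Pr\big(|\hat e\cap e|\ge(\theta+\varepsilon)h\big)\le2^h(h2^{-N})^{(\theta+\varepsilon)h}=2^{-((\theta+\varepsilon)(1-\beta)-o(1))hN}.$$

We have $\theta(1-\beta)=c(\lambda)$: for finite $\lambda$ this holds because $\beta=\alpha$, and for $\lambda=\infty$ both sides vanish. Summing over the at most $|\mathcal V|$ estimates produced from values in $\mathcal V$ therefore gives $o(1)$. Randomized estimates are handled by conditioning on their randomness.

**3.** For $\lambda>0$, (6) gives

$$I(e;V)=H(V)\le1+\log|\mathcal V|+o(\log|\mathcal E|).$$

Since $\log|\mathcal E|=(1-\beta+o(1))hN$ and the ratio in the theorem never exceeds 1, its upper limit is at most $\theta$. For $\lambda=0$ this bound is trivial, and for $\lambda=\infty$ it completes the proof.

For the lower limit, note that $e$ is uniform on the environments consistent with $V$. Hence

$$H(e\mid V)\le E\log\min\{\operatorname{amb}(e),|\mathcal E|\}.$$

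If $\lambda<\lambda_*$, part 1 makes this $o(\log|\mathcal E|)$, and the ratio tends to 1. If $\lambda_*\le\lambda<\infty$, take $\lambda'>\lambda$ and $0<\gamma<c(\lambda')$, so that $\gamma<1-\alpha$. Part (b) of the Proposition and (5) give networks with

$$\liminf_{N\to\infty}\frac{I(e;V)}{\log|\mathcal E|}\ge1-\frac{(1-\alpha-\gamma)\lambda'}{(1-\alpha)\lambda}.$$

As $\gamma\uparrow c(\lambda')$ and $\lambda'\downarrow\lambda$, the right side tends to $c(\lambda)/(1-\alpha)=\theta$. ∎
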